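# Gaps as level shifts: short proofs for three Hartree-Fock SCF algorithms in a finite basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives short, self-contained proofs of the three theorems of Cancès on SCF algorithms for the Hartree-Fock problem in a finite basis. If the spectral gap stays bounded away from zero along the iterations, the Roothaan algorithm numerically converges or numerically oscillates between two states, and the Optimal Damping Algorithm (ODA) numerically converges. The level-shifting algorithm numerically converges for all large shifts, with no gap assumption. The proofs rest on one observation: the occupied levels can be raised by the width of the gap and still remain the lowest ones. As a complement, the Łojasiewicz inequality is used to show that, under the same gap assumption, the ODA iterates have a limit.

## 1 Introduction

The Hartree-Fock (HF) equations are usually solved by Self-Consistent Field (SCF) iterations. At each step a Fock matrix is built from the current density matrix, and its lowest levels are filled. The simplest scheme, due to Roothaan [14], may oscillate. Level-shifting [15] and the Optimal Damping Algorithm (ODA) [5] are two remedies, the latter being an instance of the Frank-Wolfe method [7].

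The mathematical analysis of these algorithms is due to Cancès and Le Bris [4, 5]. For a finite basis it is presented by Cancès in [3], whose Theorems 1, 2 and 3 treat the three algorithms in turn. Building on the same energy estimates, Levitt [10] proved that the level-shifted iterates have a limit for large shifts, and that the even and odd Roothaan iterates have limits under a uniform gap. He left the ODA open. The infinite-dimensional problem, studied in [1, 4], is not considered here.

Our first purpose is to prove the three theorems of [3] more simply, with the same hypotheses and conclusions. Let $P$ be the projector on the $N$ lowest levels of a matrix $A$, and let these levels be separated from the others by a gap $\gamma$. Then $P$ also fills the lowest levels of $A+\gamma P$. A gap thus acts as a level shift, and the argument shortens in three ways.

- The key gap estimate, obtained in [3] from two chains of inequalities, reduces to one sum of visibly nonnegative terms. This sum is affine in the trial matrix, so we work on the convex hull of the density matrices. The relaxed constraint $D^2\le D$ and the lemma on its convexity are not needed.
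- The gap and the shift enter one descent inequality through their sum. The theorems on level-shifting and on the ODA are two special cases of it. No alternating minimization, penalized functional or optimized step length is used.
- A single passage to the limit serves all three algorithms.

Several ingredients are borrowed. The Lyapunov function of section 4 and its monotonicity come from [3, 4]. Similar functions were used earlier to prove period two for symmetric networks [8, 13]. It is also noted in [3] that level-shifting with a large shift is the ODA for a penalized energy.

Lemma 1 below is not new as a statement. For $\gamma=0$ it is Ky Fan's principle [6], and the sign check that proves it is the usual "bathtub" argument [11]. Its quadratic bound is Lemma 2 of [3], known in statistics as the curvature lemma [16, Lemma 4.2]. Its linear bound is equivalent to a projection formula of Lei and Vu [9, Lemma 1]. Our contribution is to check the linear bound directly and to derive the three theorems from it along one path.

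Our second purpose is to show that, under the uniform gap assumption, the ODA iterates have a limit (Theorem 4). This is the only proof that quotes an outside result, and Theorems 1 to 3 do not depend on it.

Section 2 fixes the notation, and section 3 contains what is common to the three algorithms. Sections 4, 5 and 6 treat them one by one.

## 2 The Hartree-Fock model in a finite basis

Consider $N$ electrons in an orthonormal basis of size $n>N$. Let $\mathcal S$ be the real vector space of Hermitian $n\times n$ matrices, with scalar product $\langle A,B\rangle=\mathrm{Tr}(AB)$. The Hilbert-Schmidt norm is denoted by $\|\cdot\|$. The set of density matrices is the compact manifold

$$\mathcal P=\{D\in\mathcal S,\quad D^2=D,\quad \mathrm{Tr}\,D=N\}.$$

The HF energy and the Fock matrix are

$$E(D)=\langle h,D\rangle+\tfrac12\langle G(D),D\rangle,\qquad F(D)=h+G(D).$$

Here $h\in\mathcal S$ is the core hamiltonian and $G:\mathcal S\to\mathcal S$ describes the electronic repulsion. We only use that $G$ is linear and symmetric: $\langle G(A),B\rangle=\langle A,G(B)\rangle$. Fix $L>0$ such that $\langle G(A),A\rangle\le L\|A\|^2$ on $\mathcal S$. Expanding $E$ gives

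$$E(X+A)\le E(X)+\langle F(X),A\rangle+\tfrac L2\|A\|^2\qquad (X,A\in\mathcal S).\tag{1}$$

Let $\mathcal C$ be the convex hull of $\mathcal P$. By convexity, every $X\in\mathcal C$ has trace $N$, diagonal entries in $[0,1]$ in any orthonormal basis, and norm at most $\sqrt N$. Every $P\in\mathcal P$ has norm exactly $\sqrt N$, so

$$2\langle P,P-X\rangle=\|P-X\|^2+\|P\|^2-\|X\|^2\ge\|P-X\|^2.\tag{2}$$

The gradient of $E$ on $\mathcal P$ at $D$ is the off-diagonal part of $F(D)$ in the decomposition $\mathrm{Ran}\,D\oplus\mathrm{Ker}\,D$. Its norm is that of the commutator $[F(D),D]$. A *solution* to the HF equations is a matrix $D\in\mathcal P$ with $[F(D),D]=0$, and its energy is a *stationary value*. It is an *aufbau solution* if it also cancels the continuous nonnegative function

$$r(D)=\langle F(D),D\rangle-\min_{Q\in\mathcal P}\langle F(D),Q\rangle .$$

## 3 Common features of SCF algorithms

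Let $A\in\mathcal S$ have eigenvalues $\epsilon_1\le\dots\le\epsilon_n$. Its *gap* is $\epsilon_{N+1}-\epsilon_N$. An *aufbau projector* of $A$ is the orthogonal projector on the span of $N$ orthonormal eigenvectors associated with $\epsilon_1,\dots,\epsilon_N$.

The three algorithms start from $\widetilde D_0=D_0\in\mathcal P$. At step $k$, they take for $D_{k+1}$ an aufbau projector of

$$\widetilde F_k=F(\widetilde D_k)-b\widetilde D_k,$$

and then set

$$\Delta_k=D_{k+1}-\widetilde D_k,\qquad \widetilde D_{k+1}=\widetilde D_k+\lambda_k\Delta_k .$$

They differ by the shift $b$ and the step $\lambda_k\in[0,1]$:

- Roothaan algorithm: $b=0$ and $\lambda_k=1$;
- level-shifting algorithm: $b>0$ and $\lambda_k=1$;
- ODA: $b=0$, and $\lambda_k$ minimizes $\lambda\mapsto E(\widetilde D_k+\lambda\Delta_k)$ on $[0,1]$.

Ties may be broken arbitrarily. In all cases $\widetilde D_k\in\mathcal C$, and in the first two $\widetilde D_k=D_k$. As in [3, 4], the algorithm started at $D_0$ is called *uniformly well-posed* (UWP) if the gaps of all the $\widetilde F_k$ are at least some $\gamma>0$.

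**Lemma 1.** *Let $P$ be an aufbau projector of a matrix $A\in\mathcal S$ whose gap is at least $\gamma\ge0$. Then, for all $X\in\mathcal C$,*

$$\langle A,X-P\rangle\ \ge\ \gamma\langle P,P-X\rangle\ \ge\ \tfrac\gamma2\|X-P\|^2 .$$

The notions of convergence are those of [3]. The sequence $(D_k)$

- *numerically converges to a solution* if $D_{k+1}-D_k\to0$ and $[F(D_k),D_k]\to0$;
- *numerically converges to an aufbau solution* if $D_{k+1}-D_k\to0$ and $r(D_k)\to0$;
- *numerically oscillates between two states* if $D_{k+2}-D_k\to0$ and $D_{k+1}-D_k\not\to0$.

**Lemma 2.** *Suppose that $\Delta_k\to0$. Then $(D_k)$ numerically converges to a solution, and to an aufbau solution if $b=0$. If $E(\widetilde D_k)$ has a limit, this limit is a stationary value.*

We now prove the two lemmas.

*Proof of Lemma 1.* Work in an orthonormal basis in which $A=\mathrm{Diag}(\epsilon_1,\dots,\epsilon_n)$ and $P=\mathrm{Diag}(1,\dots,1,0,\dots,0)$. Since $\mathrm{Tr}(X-P)=0$,

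$$\langle A+\gamma P,X-P\rangle=\sum_{i=1}^n(\epsilon_i+\gamma P_{ii}-\epsilon_{N+1})(X_{ii}-P_{ii})\ \ge\ 0,$$

because both factors are $\le0$ for $i\le N$ and both are $\ge0$ for $i>N$. This is the first inequality. The second is (2). ♢

*Proof of Lemma 2.* First, $D_{k+2}-D_{k+1}=\Delta_{k+1}-(1-\lambda_k)\Delta_k\to0$.

Next, let $D_{k+1}\to D$ along a subsequence, so that $\widetilde D_k\to D$ along it too. The identity $[\widetilde F_k,D_{k+1}]=0$ gives $[F(D),D]=0$ in the limit. Hence $E(\widetilde D_k)$ tends to a stationary value along this subsequence. Lemma 1 with $\gamma=0$ gives $\langle\widetilde F_k,Q-D_{k+1}\rangle\ge0$ for all $Q\in\mathcal P$, so $r(D)=0$ if $b=0$.

Finally, since $\mathcal P$ is compact, accumulation points of $(D_k)$ exist, and a continuous function that vanishes at all of them tends to zero along $(D_k)$. ♢

## 4 The Roothaan algorithm: one state or two

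Here $D_{k+1}$ is an aufbau projector of $F(D_k)$, and $\Delta_k=D_{k+1}-D_k$.

**Theorem 1.** *Assume that the Roothaan algorithm started at $D_0\in\mathcal P$ is UWP. Then exactly one of the following holds.*

- *The sequence $(D_k)$ numerically converges to an aufbau solution.*
- *It numerically oscillates between two states, and neither state is an aufbau solution, in the sense of [3]: $r(D_{2k})\not\to0$ and $r(D_{2k+1})\not\to0$.*

*Proof.* By the symmetry of $G$, the bounded sequence

$$u_k=\langle h,D_k\rangle+\langle F(D_k),D_{k+1}\rangle$$

is also given by $u_k=\langle h,D_{k+1}\rangle+\langle F(D_{k+1}),D_k\rangle$. Lemma 1 therefore yields

$$u_k-u_{k+1}=\langle F(D_{k+1}),D_k-D_{k+2}\rangle\ge\tfrac\gamma2\|D_{k+2}-D_k\|^2 .$$

So $(u_k)$ converges, and $\Delta_{k+1}+\Delta_k=D_{k+2}-D_k\to0$.

If $\Delta_k\to0$, Lemma 2 gives the first alternative. Otherwise $(D_k)$ numerically oscillates. Neither $\Delta_{2k}$ nor $\Delta_{2k+1}$ then tends to zero: their sum does, so if one did, both would. The second alternative follows, because Lemma 1 gives

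$$r(D_k)\ge\langle F(D_k),D_k-D_{k+1}\rangle\ge\tfrac\gamma2\|\Delta_k\|^2 .\qquad ♢$$

## 5 The level-shifting algorithm

The next lemma shows that a gap and a shift have the same effect on the energy. It is used again in section 6.

**Lemma 3.** *Consider any of the three algorithms, and suppose that the gap of $\widetilde F_k$ is at least $\gamma\ge0$. Then, for all $\lambda\in[0,1]$,*

$$E(\widetilde D_k+\lambda\Delta_k)\le E(\widetilde D_k)-\tfrac\lambda2\,(\gamma+b-\lambda L)\,\|\Delta_k\|^2 .$$

*Proof.* We have

$$\langle F(\widetilde D_k),\Delta_k\rangle=\langle\widetilde F_k,\Delta_k\rangle+b\langle\widetilde D_k,\Delta_k\rangle\le-\tfrac\gamma2\|\Delta_k\|^2-\tfrac b2\|\Delta_k\|^2 .$$

The first term is bounded by Lemma 1. The second is bounded by (2), since $\widetilde D_k\in\mathcal P$ whenever $b\ne0$. Now apply (1). ♢

**Theorem 2.** *For every shift $b>L$ and every $D_0\in\mathcal P$, the level-shifting algorithm has the following properties.*

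1. *The energies $E(D_k)$ are nonincreasing and tend to a stationary value.*
2. *The sequence $(D_k)$ numerically converges to a solution.*

No gap is assumed, and any $b_0>L$ can serve as the threshold in [3, Theorem 2].

*Proof.* Lemma 3 with $\gamma=0$ and $\lambda=1$ reads

$$E(D_k)-E(D_{k+1})\ge\tfrac{b-L}2\|\Delta_k\|^2 .$$

The bounded sequence $E(D_k)$ is thus nonincreasing, hence convergent. So $\Delta_k\to0$, and Lemma 2 applies. ♢

## 6 Optimal damping

For the ODA, the gap takes the place of the shift.

**Theorem 3.** *Assume that the ODA started at $D_0\in\mathcal P$ is UWP.*

1. *The energies $E(\widetilde D_k)$ are nonincreasing and tend to a stationary value.*
2. *The sequence $(D_k)$ numerically converges to an aufbau solution.*

*Proof.* Fix any $\lambda\in(0,1]$ with $\lambda L<\gamma$. The optimal step does at least as well as $\lambda$, so Lemma 3 with $b=0$ gives

$$E(\widetilde D_k)-E(\widetilde D_{k+1})\ge\alpha\|\Delta_k\|^2,\qquad \alpha=\tfrac\lambda2(\gamma-\lambda L)>0.\tag{3}$$

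The bounded sequence $E(\widetilde D_k)$ is thus nonincreasing, hence convergent. So $\Delta_k\to0$, and Lemma 2 applies. ♢

The three theorems of [3] are now proved. The rest of this section strengthens the last one, since numerical convergence does not by itself provide a limit.

The obstacle mentioned in [10, section 8] is that $\widetilde D_k$ leaves $\mathcal P$, whereas the commutator measures the gradient only on $\mathcal P$. We avoid it by noting that $\lambda=1$ competes in the line search, so that

$$E(\widetilde D_{k+1})\le E(D_{k+1}).\tag{4}$$

The method of [10] can then be applied at the points $D_{k+1}\in\mathcal P$.

**Theorem 4.** *Assume that the ODA started at $D_0\in\mathcal P$ is UWP. Then $\sum_k\|\Delta_k\|<\infty$, and the sequences $(D_k)$ and $(\widetilde D_k)$ converge to the same aufbau solution.*

We use the Łojasiewicz inequality ([12]; see also [10, section 2.3]). It states that, if $f$ is a real-analytic function on a real-analytic Riemannian manifold, then every point $x_0$ has a neighbourhood on which

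$$|f(x)-f(x_0)|^{1-\theta}\le\kappa\|\nabla f(x)\|$$

for some $\kappa>0$ and $\theta\in(0,\frac12]$. The summation that ends the proof is standard; see [2].

*Proof.* Let $\mathcal E=\lim E(\widetilde D_k)$ and $v_k=E(\widetilde D_k)-\mathcal E\ge0$. The function $E$ is analytic on the compact analytic manifold $\mathcal P$. Cover the level set $\{D\in\mathcal P,\ E(D)=\mathcal E\}$ by finitely many neighbourhoods as above, and keep the largest $\kappa$ and the smallest $\theta$. Then

$$|E(D)-\mathcal E|^{1-\theta}\le\kappa\|[F(D),D]\|$$

for all $D\in\mathcal P$ whose energy is close enough to $\mathcal E$. Since $\Delta_k\to0$, this includes $D_{k+1}$ for large $k$.

Now $F(D_{k+1})=\widetilde F_k+G(\Delta_k)$, and $\widetilde F_k$ commutes with $D_{k+1}$. By (4), there are therefore $C>0$ and $K$ such that

$$v_{k+1}^{1-\theta}\le\big(E(D_{k+1})-\mathcal E\big)^{1-\theta}\le\kappa\|[G(\Delta_k),D_{k+1}]\|\le C\|\Delta_k\|\qquad(k\ge K).\tag{5}$$

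If some $v_k$ vanishes, (3) shows that $\Delta_j=0$ for all $j\ge k$. Otherwise (5) shows that $\Delta_k\neq0$ for $k\ge K$. For $k>K$, the concavity of $t\mapsto t^\theta$, together with (3) and (5), then gives

$$v_k^\theta-v_{k+1}^\theta\ge\theta\,\frac{v_k-v_{k+1}}{v_k^{1-\theta}}\ge\frac{\theta\alpha}{C}\,\frac{\|\Delta_k\|^2}{\|\Delta_{k-1}\|}\ge\frac{\theta\alpha}{C}\big(2\|\Delta_k\|-\|\Delta_{k-1}\|\big).$$

Summing over $K<k\le M$, we obtain for every $M>K$

$$\sum_{k=K+1}^M\|\Delta_k\|\le\|\Delta_K\|+\frac{C}{\theta\alpha}\,v_{K+1}^\theta .$$

In both cases $\sum_k\|\Delta_k\|<\infty$. Since $\|\widetilde D_{k+1}-\widetilde D_k\|\le\|\Delta_k\|$, the sequence $(\widetilde D_k)$ converges, and $D_{k+1}=\widetilde D_k+\Delta_k$ has the same limit. By Lemma 2, this limit is an aufbau solution. ♢
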